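# Universality in feedforward sensory circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marzen and DeDeo conjectured that the rate-distortion function of a large random environment depends only on the ensemble from which it is drawn, so that an organism can fix its number of sensory neurons in advance. How much more of the nervous system can be fixed? We prove that in their model, if costs have a finite moment of order above two, every feedforward circuit of bounded rate can be moved between environments with vanishing loss of accuracy. Only the map from stimuli to first-layer activity has to change. For arbitrary environments with bounded costs, such a transfer is possible for all circuits of bounded rate exactly when it is possible for one binary neuron. Finally, for a class of cost laws that includes the exponential and the log-normal, large random environments at high fidelity are the worst case, among all finite environments, for every noiseless acyclic network with one source.

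---

A nervous system is largely built before it meets the world in which it has to work. Marzen and DeDeo [1] proposed an explanation of why this succeeds for the number of sensory neurons. They drew the costs of misperception at random and found numerically that the rate-distortion function hardly varies from one draw to the next. They called this weak universality, gave arguments at the two ends of the curve, and left the rest open, along with the case of structured environments.

The rate-distortion function, however, describes a single noiseless channel with unlimited delay. Real sensory pathways are noisy, respond quickly, and branch towards areas with different needs. For most such architectures no formula for the optimal performance is known, so one cannot prove universality by evaluating a formula.

Here we prove it by comparing the circuits themselves. In the model of Ref. [1], under a mild moment condition, all feedforward circuits of bounded rate are weakly universal at once, whatever their noise, delay or branching. The original conjecture is the simplest special case. For structured environments with bounded costs, we identify exactly which coarse-grained statistics govern this behavior.

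We then ask how demanding a random environment is. Under a condition on the lower tail of the costs, it is as demanding as an environment can be. At high fidelity, a noiseless acyclic network with one source serves it if and only if the same network, suitably scaled, serves every finite environment.

## I. Relating sensory circuits to their environments

Stimuli $x$ arrive independently with probabilities $p(x)$, and reporting the percept $y\in\{1,\dots,M\}$ costs $d(x,y)\ge0$. A stimulus matters only through its cost profile $v=d(x,\cdot)$. We therefore call any law $P$ on $[0,\infty)^M$ with finite mean an *environment*, and call it *finite* if its support is finite. Its distortion-rate function $D_P(R)$, the inverse of the rate-distortion function, is the infimum of $\mathbb E\,v(Y)$ over channels with $I[v;Y]\le R$. Logarithms are natural.

The random environment $P_N$ of Refs. [1,2] has $N$ stimuli and $N$ percepts. Its diagonal costs vanish, its other costs are i.i.d. with law $\rho$, and $p$ is an independent symmetric Dirichlet vector with fixed parameter $\alpha>0$. We compare it with the nonrandom environment $Q_N=\rho^{\otimes N}$.

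A *circuit* consists of a block length $n$, a finite set $A$ of first-layer activity patterns, and a random map from $a\in A$ to percept strings $(Y_{j,1},\dots,Y_{j,n})$ at readouts $j=1,\dots,J$. This map is arbitrary. It contains all the noise and processing after the first layer, and it sees the stimuli only through $a$. The circuit's *rate* is $n^{-1}\ln|A|$. For example, $m$ binary neurons that respond once per stimulus have rate $m\ln2$.

A *tuning* is a possibly random map from the profiles $(v_1,\dots,v_n)$ to $A$. It gives the distortions
$$D_j=\frac1n\sum_{t=1}^n\mathbb E\,v_t(Y_{j,t}).$$
By Shannon's theorem [3], for $R>0$ the infimum of $D_1$ over tuned circuits of rate at most $R$ is $D_P(R)$, and deterministic codes approach it as $n\to\infty$.

Let $P,P'$ have the same percept set. Their *retuning gap* $\Delta_R(P,P')$ is the infimum of the $\delta\geq0$ with the following property:

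> For every circuit of rate at most $R$ and every tuning in either environment, there is a tuning in the other that gives exactly the same law of $a$ and raises no $D_j$ by more than $\delta$.

Because the law of $a$ is preserved, so is the law of all later activity, including spike counts and energy use. We write $\Delta^{(1)}$ for the same gap restricted to one binary neuron without delay, that is, to $n=1$ and $|A|\le2$.

Several earlier results are related. Ref. [2] bounds the rate-distortion function of random environments, and Sutter, Sutter and Lygeros [4] find the limiting capacity of a large random channel. Gray, Neuhoff and Shields [5] compare all codes on two sources that are close in a transport distance. That does not apply here, since a fresh sample from $Q_N$ is typically far from every row of $P_N$. Learning bounds for quantizers [6] depend on the block length, whereas $\Delta_R$ is uniform in it. Lapidoth [7] shows that random Gaussian codebooks perform equally on all ergodic sources of a given second moment under squared error. Our comparison covers every codebook of bounded rate.

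## II. Weak universality of circuits of bounded rate

We begin with arbitrary environments.

**Theorem 1.** *For each $N$, let $E_N,E_N'$ be environments on a common percept set of any finite size, with all costs in a fixed bounded interval. The following are equivalent as $N\to\infty$.*

1. *$\Delta_R(E_N,E_N')\to0$ for every finite $R$.*
2. *$\Delta^{(1)}(E_N,E_N')\to0$.*
3. *For every fixed $k$, the expectations under $E_N$ and $E_N'$ of*
$$v(y)\qquad\text{and}\qquad\prod_{i=1}^k\big(v(y_i)-v(1)\big)$$
*differ by $o(1)$, uniformly in $y,y_1,\dots,y_k$.*

The statistics that matter are thus the mean costs and the mixed moments of cost differences. If single neurons cannot distinguish two environments by their performance, no circuit of bounded rate can, however long it waits.

The proof reduces a whole circuit to a single stimulus. For $\beta>0$ and a finitely supported law $\mu$ on probability vectors $w$ over percepts, let
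$$h_\mu(v)=-\frac1\beta\ln\int e^{-\beta\, w\cdot v}\,\mu(dw).$$
Appendix A shows that
$$\Delta_R(P,P')\le\frac R\beta+\sup_\mu\big|\mathbb E_Ph_\mu-\mathbb E_{P'}h_\mu\big|. \tag{1}$$
The argument combines convex duality with Lindeberg's replacement method, applied to a smoothed minimum as in spin-glass and communication theory [8,9]. Neither the delay nor the architecture appears on the right side of Eq. (1).

We next apply this bound to random environments.

**Theorem 2.** *(a) Fix $p$, and let the rows $d(x,\cdot)$ be independent with finite means. Their laws may differ, and entries within a row may be dependent. Let $P$ be the resulting environment and $\bar P=\sum_xp(x)\,\mathrm{Law}(d(x,\cdot))$. With independent uniform signs $\sigma_x$, set*
$$\kappa=\mathbb E\max_y\Big|\sum_x\sigma_xp(x)d(x,y)\Big|,\qquad \tau(T)=\max_y\mathbb E_{\bar P}(v(y)-T)_+ .$$
*Then for all $\beta,T>0$,*
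$$\mathbb E\,\Delta_R(P,\bar P)\le R/\beta+\tau(T)+12e^{\beta T}\kappa. \tag{2}$$

*(b) If $\rho$ has a finite moment of some order $\gamma>2$, then $\mathbb E\,\Delta_R(P_N,Q_N)\to0$ for every finite $R$ and every $\alpha>0$.*

For costs in $[0,1]$, $N$ equiprobable stimuli and polynomially many percepts, Eq. (2) gives a gap of $O(1/\ln N)$ at fixed $R$. Appendix B shows that this order cannot be improved in general.

To pass from circuits to optimal performance, define an *architecture* as any collection of designs whose rates share a finite bound. A design specifies $n$, $A$, the law of the signals reaching the readouts given $a$, and a set of permitted laws for $a$, such as a spike budget. One is free to choose each readout's map from its signal to percepts, and any tuning that induces a permitted law. Let $\mathcal D(P)$ be the set of vectors that dominate some attainable $(D_1,\dots,D_J)$.

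**Corollary 3.** *Assume the moment condition of Theorem 2(b). For each architecture there is a closed nonrandom set $\mathcal D_\infty$, depending on the ensemble only through $\rho$, with the following property. The probability that a given vector lies in $\mathcal D(P_N)$ tends to one in the interior of $\mathcal D_\infty$ and to zero outside $\mathcal D_\infty$. Each interior point is served by one circuit, chosen independently of $N$ and of the environment.*

*If also $\rho([0,\theta])>0$ for all $\theta>0$, then at every $D>0$ the rate-distortion function of $P_N$ converges, in probability and in mean, to a finite limit that does not depend on $\alpha$.*

The last statement is the conjecture in Eq. (1) of Ref. [1], under the stated moment condition.

## III. Random environments as the worst case

The limit $\mathcal D_\infty$ still depends on $\rho$. For noiseless networks at high fidelity, this dependence disappears across a broad class of laws once accuracy is measured in units of rate.

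A *network* is a finite directed acyclic graph with one sensory node, $J$ readout nodes, and link capacities $C=(C_i)$. In a *code*, each link carries a function of what its tail node receives, and each readout outputs a function of what it receives. Only the sensory node sees the input. Nodes may share randomness that is independent of the input.

Readout $j$ demands the accuracy of an optimal dedicated sensor of rate $r_j>0$. We call $(C,r)$ *achievable in $P$* if, for each $\epsilon>0$, some code of some block length $n$ has link alphabets of size at most $e^{n(C_i+\epsilon)}$ and distortions
$$D_j\le D_P(r_j)+\epsilon .$$

One strategy uses no structure in the environment. Partition the readouts into groups. For each group $B$, compress the stimuli at rate $r_B=\max_{j\in B}r_j$, and send the result to all of $B$ as an ordinary message. Different partitions may be used for different fractions of the time. A law $\Lambda$ on partitions $\pi$ of $\{1,\dots,J\}$ then calls for message rates
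$$\omega_B(\Lambda)=r_B\,\Lambda\{\pi:B\in\pi\}. \tag{3}$$

We call $(C,r)$ *separable* if there is a $\Lambda$ for which the network can deliver these messages. Precisely, for each $\epsilon>0$ there must be a real $m\ge1/\epsilon$ and a code such that:

- link $i$ has an alphabet of size at most $e^{m(C_i+\epsilon)}$;
- the input consists of independent uniform messages, one for each nonempty $B$, with at least $e^{m(\omega_B-\epsilon)}$ values;
- with probability at least $1-\epsilon$, every $j\in B$ recovers message $B$, for all $B$.

Separability makes no reference to an environment. It is unchanged when $(C,r)$ is multiplied by a positive constant.

Let $\ell(\theta)=-\ln\rho([0,\theta])$. We assume that
$$\rho\text{ has no atoms},\qquad \ell(\theta)<\infty\ \text{ for }\theta>0,\qquad \lim_{\theta\downarrow0}\frac{\ell(2\theta)}{\ell(\theta)}=1. \tag{4}$$
The exponential and log-normal laws simulated in Ref. [1] both qualify.

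**Theorem 4.** *Fix a network, a pair $(C,r)$, a law $\rho$ satisfying Eq. (4), and $\alpha>0$.*

*(a) If $(C,r)$ is separable, then $(sC,sr)$ is achievable in every finite environment, for every $s>0$.*

*(b) If it is not, there is an $s_0$ such that for each $s\ge s_0$,*
$$\lim_{N\to\infty}\mathbb P\big((sC,sr)\text{ is achievable in }P_N\big)=0.$$
*Moreover, $(C,r)$ itself is not achievable in some finite environment.*

Three regions therefore coincide: the separable region, the region guaranteed in all finite environments, and the high-fidelity region of the random environment. The last is consequently independent of $\alpha$ and of $\rho$ within the class (4). This is a form of the strong universality that Ref. [1] found lacking in the rate-distortion function itself.

The closest analogue is the theorem of Asnani, Shomorony, Avestimehr and Weissman [10] that Gaussian sources are the worst case in networks, for squared error and a given covariance. Theorem 4 lets the distortion measure vary along with the source. Its converse turns a lossy code into a code for messages, an idea due for one receiver to Agarwal, Sahai and Mitter [11]. The new point is that distinct accurate percepts in a random environment carry almost independent information. Random hashing, as in Ref. [12], then extracts one message for each group of readouts that agree.

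Theorem 4 reduces the worst-case problem to message delivery. That problem is hard for general networks, but we can solve it in two cases of biological interest: multiple descriptions [13] and successive refinement [14]. Below, a population of capacity $C_i$ is a relay whose incoming and outgoing links all have that capacity.

**Corollary 5.** *(a) Let readouts 1 and 2 see populations 1 and 2 respectively, and let readout 0 see both. If $r_0>\max(r_1,r_2)$, then $(C,r)$ is achievable in every finite environment if and only if*
$$C_1\ge r_1,\qquad C_2\ge r_2,\qquad \frac{C_1-r_1}{r_0-r_1}+\frac{C_2-r_2}{r_0-r_2}\ge1 .$$

*(b) Let readout $j$ see populations $1,\dots,j$, of total capacity $R_j$, where $0<R_1<\dots<R_J$. The demands $r_j=R_j/e$ are achievable in every finite environment. For each $c<e$ there are sizes $R_j$ for which the demands $r_j=R_j/c$ are not separable, so that Theorem 4(b) applies.*

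The constant $e$, and the calculation that yields it once Theorem 4 is known, come from randomized online bidding [15]. Squared error behaves very differently: Gaussian sources can be refined at no cost [14], and in two stages any finite-variance source loses at most half a bit at each stage [16].

## IV. Implications for biological organisms

Within the random model, much more than neuron number can be inherited. Every connection after the first layer, the meaning of every output and the distribution of neural activity can all be set before the environment is drawn. The tuning cannot. If it too is fixed in advance, a circuit of bounded rate performs asymptotically at chance (Appendix B). The variation among optimal codes observed in Ref. [1] can thus be confined, at vanishing cost, to the assignment of stimuli to activity patterns.

Theorem 1 says when this stops being possible. With bounded costs, a change in the world or in the organism's action policy can be absorbed by retuning, in all circuits of bounded rate, precisely when it asymptotically preserves the moments in condition 3.

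Corollary 5(b) adds a reason to build a sensor at its final size. Suppose that a sensor must work throughout development and grows by adding neurons without retuning the old ones. In a random environment at high fidelity, it can need nearly $e$ times the capacity of an equally accurate sensor built at once.

These conclusions have limits. We allow arbitrary tunings and do not show that a plausible learning rule finds them. Feedback to the first layer, and separate sense organs that cannot communicate, lie outside the model. We do not know the worst-case environment for noisy networks.

## Appendix A: The retuning gap

**A dual formula.** Given $n$, $A$, real numbers $c(a)$ and probability vectors $w_t(a)$ over percepts, define
$$\Phi(P)=\frac1n\,\mathbb E_{P^n}\min_{a\in A}\Big[c(a)+\sum_tw_t(a)\cdot v_t\Big].$$
We claim that
$$\Delta_R(P,P')=\sup|\Phi(P)-\Phi(P')|, \tag{A1}$$
where the supremum is over all such data with $\ln|A|\le nR$. The proof keeps $n$ and $A$ fixed, so it also applies to $\Delta^{(1)}$.

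For "$\ge$", take a circuit with one readout whose $t$th output has law $w_t(a)$, and tune it in $P$ by choosing the minimizing $a$. Retuning to $P'$ preserves $\mathbb E\,c(a)$. Hence $\Phi(P')\le\Phi(P)+\Delta_R$, and the same holds with $P$ and $P'$ exchanged.

For "$\le$", let $\delta$ be the supremum. Fix a circuit and a tuning in $P$, with pattern law $\nu$ and distortion vector $D$. Let $\mathcal K$ consist of the pairs $(\nu',D')$ such that some tuning in $P'$ has pattern law $\nu'$ and distortions at most $D'$. Tunings form a weak-* compact convex subset of $L^\infty(P'^n)^A$. The pattern law and the distortions are continuous affine functions of the tuning, since costs are integrable. Thus $\mathcal K$ is closed and convex.

If $(\nu,D+\delta\mathbf 1)\notin\mathcal K$, there are vectors $b,\lambda$ with
$$b\cdot\nu+\lambda\cdot(D+\delta\mathbf 1)<\inf_{\mathcal K}\,(b\cdot\nu'+\lambda\cdot D').$$
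Here $\lambda\ge0$, because $D'$ can be increased freely. Also $\lambda\ne0$, because a tuning that ignores its input attains $\nu$. Normalize so that $\sum_j\lambda_j=1$, and set
$$c=nb,\qquad w_t(a)(y)=\sum_j\lambda_j\,\mathbb P(Y_{j,t}=y\mid a).$$
The infimum then equals $\Phi(P')$, while the left side is at least $\Phi(P)+\delta$. This contradicts the choice of $\delta$ and proves Eq. (A1).

**Proof of Eq. (1).** Put
$$H=-\frac1\beta\ln\Big(\frac1{|A|}\sum_ae^{-\beta[c(a)+\sum_tw_t(a)\cdot v_t]}\Big).$$
This exceeds the minimum in the definition of $\Phi$ by an amount in $[0,nR/\beta]$. Therefore
$$|\Phi(P)-\Phi(P')|\le R/\beta+n^{-1}\big|\mathbb E_{P^n}H-\mathbb E_{P'^n}H\big|.$$
Fix every profile except $v_t$. Then $H$ equals a constant plus $h_\mu(v_t)$, where $\mu$ is the law of $w_t(a)$ under weights proportional to
$$\exp\Big(-\beta\Big[c(a)+\sum_{t'\ne t}w_{t'}(a)\cdot v_{t'}\Big]\Big).$$
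Neither the constant nor $\mu$ depends on $v_t$. Changing the law of $v_t$ from $P$ to $P'$ thus changes $\mathbb EH$ by at most the supremum in Eq. (1). Doing so for $t=1,\dots,n$ and using Eq. (A1) completes the proof. ∎

**Proof of Theorem 1.** Scale the costs into $[0,1]$, and write $u=v-v(1)\mathbf 1$. Condition 1 implies condition 2 on taking $R=\ln2$.

*2 implies 3.* With $|A|=1$, Eq. (A1) shows that the two means of $v(y)$ differ by at most $\Delta^{(1)}$. With $|A|=2$, it gives the same bound for
$$\min\{w\cdot v,\ c+v(1)\}=v(1)+\min\{w\cdot u,\ c\}.$$
So the two means of $\min\{w\cdot u,c\}$ differ by at most $2\Delta^{(1)}$, for all $w$ and $c$. Any polynomial $g$ satisfies, on $[-1,1]$,
$$g(z)=\text{const}+g'(1)\min\{z,1\}-\int_{-1}^1g''(c)\min\{z,c\}\,dc,$$
as one checks by differentiating. Hence the two means of $(w\cdot u)^k$ differ by $O_k(\Delta^{(1)})$, uniformly in $w$. Finally,
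$$\prod_{i=1}^ku(y_i)=\frac1{k!}\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\Big(\sum_{i\in S}u(y_i)\Big)^k,$$
and each inner sum equals $|S|\,w\cdot u$ for a probability vector $w$.

*3 implies 1.* Fix $\beta,\epsilon>0$, and note that $h_\mu(v)=v(1)+h_\mu(u)$. Choose a polynomial $f$ within $\epsilon$ of $-\beta^{-1}\ln$ on $[e^{-\beta}/2,\,2e^\beta]$. Choose a polynomial $g$, positive on $[-1,1]$, with $|\ln g(z)+\beta z|\le\min\{\ln2,\beta\epsilon\}$ there. Then
$$\Big|h_\mu(u)-f\Big(\int g(w\cdot u)\,\mu(dw)\Big)\Big|\le2\epsilon .$$
The approximant is a polynomial in the coordinates of $u$. The absolute coefficients of $w\cdot u$ sum to one, and this norm is submultiplicative. The degree of the approximant and the sum of its absolute coefficients are therefore bounded in terms of $f$ and $g$ alone, independently of $\mu$ and of the number of percepts.

By condition 3, its two means differ by $o(1)$ uniformly in $\mu$. Eq. (1) gives $\limsup_N\Delta_R\le R/\beta+4\epsilon$. Let $\epsilon\to0$ and $\beta\to\infty$. ∎

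## Appendix B: Weak universality in random environments

We use two standard inequalities [17, Lemma 6.3 and Theorem 4.12].

- *Symmetrization.* For independent $V_x$,
$$\mathbb E\sup_F\Big|\sum_xp(x)\big(F(V_x)-\mathbb EF(V_x)\big)\Big|\le2\,\mathbb E\sup_F\Big|\sum_x\sigma_xp(x)F(V_x)\Big|.$$
- *Contraction.* Replacing every $F$ by $\phi\circ F$, where $\phi$ is $L$-Lipschitz and $\phi(0)=0$, multiplies the right side by at most $2L$.

**Proof of Theorem 2(a).** Write $\min\{h_\mu,T\}=\phi(U_\mu)$, where
$$U_\mu(v)=\int(1-e^{-\beta w\cdot v})\,\mu(dw),\qquad \phi(z)=\min\{T,-\beta^{-1}\ln(1-z)\}.$$
The function $\phi$ is $(e^{\beta T}/\beta)$-Lipschitz and vanishes at zero. Symmetrize, and remove $\phi$ by contraction. What remains is linear in $\mu$, so the supremum can be taken over point masses $w$. Remove the $\beta$-Lipschitz function $1-e^{-\beta z}$, $z\ge0$, by contraction. What remains is linear in $w$, so the supremum is a maximum over percepts. Thus
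$$\mathbb E\sup_\mu\big|(\mathbb E_P-\mathbb E_{\bar P})\min\{h_\mu,T\}\big|\le2\cdot\frac{2e^{\beta T}}\beta\cdot2\beta\kappa=8e^{\beta T}\kappa .$$

Let $\bar w=\int w\,\mu(dw)$. Jensen's inequality gives $h_\mu(v)\le\bar w\cdot v$, and so
$$0\le(h_\mu(v)-T)_+\le\sum_y\bar w(y)\,(v(y)-T)_+ . \tag{B1}$$
The means of $(h_\mu-T)_+$ under $P$ and $\bar P$ therefore both lie in $[0,\tau(T)+W]$, where
$$W=\max_y\big|(\mathbb E_P-\mathbb E_{\bar P})(v(y)-T)_+\big|.$$
Symmetrization and contraction give $\mathbb EW\le4\kappa$. The expected supremum in Eq. (1) is thus at most $\tau(T)+12e^{\beta T}\kappa$. ∎

**Proof of Theorem 2(b).** Condition on $p$. A sample from $\bar P$ is a sample from $Q_N$ with one coordinate $x\sim p$ set to zero. That change moves $\phi(U_\mu)$ by at most $e^{\beta T}\bar w(x)v(x)$, whose mean is at most $e^{\beta T}\langle d\rangle_\rho\max_xp(x)$. Using Eq. (B1) again, together with the bound just proved, Eq. (1) gives
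$$\mathbb E[\Delta_R(P_N,Q_N)\mid p]\le\frac R\beta+2\langle(d-T)_+\rangle_\rho+e^{\beta T}\big(12\kappa+\langle d\rangle_\rho\|p\|_2\big).$$
By the inequalities of Khintchine and Jensen, for a constant $c_\gamma$,
$$\kappa^\gamma\le c_\gamma\sum_y\mathbb E\Big(\sum_xp(x)^2d(x,y)^2\Big)^{\gamma/2}\le c_\gamma N\|p\|_2^\gamma\langle d^\gamma\rangle_\rho .$$
The Dirichlet law has $\mathbb E\|p\|_2^2=(\alpha+1)/(N\alpha+1)$, so $\mathbb E\kappa=O(N^{1/\gamma-1/2})$. Let $N\to\infty$, and then $T,\beta\to\infty$. ∎

**Proof of Corollary 3.** The sets $\mathcal D(Q_N)$ increase with $N$, since extra percepts can be ignored. Let $\mathcal D_\infty$ be the closure of their union.

If $D$ is an interior point, then $D-\delta\mathbf 1\in\mathcal D(Q_{N_0})$ for some $\delta>0$ and $N_0$. The same circuit serves $D$ in $P_N$ whenever $N\ge N_0$ and $\Delta_R(P_N,Q_N)<\delta$. The pattern law remains permitted because it is unchanged. If $D\notin\mathcal D_\infty$, then $D+\delta\mathbf 1\notin\mathcal D_\infty$ for some $\delta>0$. In that case $\Delta_R(P_N,Q_N)<\delta$ forces $D\notin\mathcal D(P_N)$.

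For the last statement, Shannon's theorem gives $|D_{P_N}(R)-D_{Q_N}(R)|\le\Delta_R(P_N,Q_N)$ for $R>0$. Hence $D_{P_N}(R)$ converges in probability to $D_\infty(R)=\inf_ND_{Q_N}(R)$. This limit is convex and nonincreasing. It tends to zero as $R\to\infty$, because $D_\infty(\ln k)$ is at most the expected minimum of $k$ samples from $\rho$. It is therefore strictly decreasing wherever it is positive, and the inverse functions converge in probability at every $D>0$.

The rate-distortion function never exceeds $\ln N$. By property (R1) of Appendix C, which needs only $\ell(D)<\infty$, it is at most $\ell(D)+1$ outside an event of exponentially small probability. This gives convergence in mean. ∎

**The order $1/\ln N$.** For costs in $[0,1]$, the sub-Gaussian maximal inequality gives $\kappa\le\kappa_0=\|p\|_2\sqrt{2\ln(2M)}$. When $\kappa_0<1$, take $T=1$ and $\beta=\frac12\ln(1/\kappa_0)$ in Eq. (2) to obtain
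$$\mathbb E\Delta_R\le\frac{2R}{\ln(1/\kappa_0)}+12\sqrt{\kappa_0}.$$
For a matching example, take $p$ uniform and $M=N^2$. Give each row one zero at a uniformly random place, and ones elsewhere. Describing a fraction of the stimuli exactly shows that $D_P(R)\le1-R/\ln N$ for $R\le\ln N$. Fano's inequality gives $D_{\bar P}(R)\ge1-(R+\ln2)/(2\ln N)$. Hence $\Delta_R\ge(R-\ln2)/(2\ln N)$.

**Fixed tunings.** Suppose that the circuit, and a tuning that acts on stimulus labels, are chosen independently of $d$. Given $p$, a readout's expected distortion in $P_N$ is $(1-q)\langle d\rangle_\rho$, where $q$ is the average probability that its percept equals the stimulus. Fano's inequality gives $q\ln(1/\max_xp(x))\le R+\ln2$. So $q\to0$ in probability, and the expected distortion tends to $\langle d\rangle_\rho$.

## Appendix C: The high-fidelity limit

**Proof of Theorem 4(a).** By scale invariance, take $s=1$. Fix $0<\delta<\min_jr_j$, and take a message code with parameters $\epsilon,m$. Divide $n=\lceil m\rceil$ stimuli into segments of length $\lfloor n\Lambda(\pi)\rfloor$. For each $\pi$ of positive weight and each $B\in\pi$, compress segment $\pi$ with a Shannon code of rate at most $r_B-\delta$.

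For small $\epsilon$, these codes have distortion at most $D_P(r_B-\delta)+\delta$, and all the indices for $B$ fit together into message $B$. Add an independent shared uniform shift to each message, modulo its number of values. The messages are now independent and uniform, so they are delivered with probability at least $1-\epsilon$.

On each segment, readout $j$ removes the shift and decodes the index of its own group, for which $r_B\ge r_j$. Delivery errors and leftover positions cost $O(\epsilon)$, since costs are bounded. Let $\epsilon\to0$ and then $\delta\to0$, using the continuity of $D_P$ on $(0,\infty)$. ∎

**Proof of Theorem 4(b).**

*Step 1: regular environments.* For a finite set $\Theta$ of positive thresholds, call an $N\times N$ environment *$\Theta$-regular* if the following hold.

- **(R1)** For each $\theta\in\Theta$, every row has at least $Ne^{-\ell(\theta)-1}$ entries that are at most $\theta$.
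- **(R2)** For $k\le J$, distinct $y_1,\dots,y_k$, and $\theta_1,\dots,\theta_k\in\Theta$,
$$p\{x:d(x,y_i)\le\theta_i\text{ for all }i\}\le2e^{-\sum_i\ell(\theta_i)}.$$

Under (R1), reporting a uniformly chosen percept of cost at most $\theta$ uses information at most $\ell(\theta)+1$, as in Ref. [2]. Thus
$$D_P(\ell(\theta)+1)\le\theta. \tag{C1}$$

For fixed $\Theta$, the environment $P_N$ is regular with probability tending to one. Hoeffding's inequality and a union bound show that (R1) fails with exponentially small probability. For (R2), Markov's inequality lets us assume $\|p\|_2^2\le N^{-1/2}$. The rows $x\in\{y_1,\dots,y_k\}$ then contribute at most $JN^{-1/4}$. The other rows contribute independent terms in $[0,p(x)]$, of total mean at most $e^{-\sum_i\ell(\theta_i)}$. By Hoeffding's inequality, each of the $O(N^J)$ conditions fails with probability $e^{-\Omega(\sqrt N)}$.

*Step 2: parameters.* Call a message code *$\eta$-good* if, for some $m\ge1/\eta$ and some $\Lambda$, it has link alphabets of size at most $e^{m(C_i+\eta)}$, error probability at most $\eta$, and message sets of size at least
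$$\tfrac12\exp\big(m[(1-\eta)^2\omega_B(\Lambda)-\eta]\big).$$
If $\eta$-good codes existed for arbitrarily small $\eta$, a limit point of their laws $\Lambda$ would show that $(C,r)$ is separable. So we can fix $\eta\in(0,1)$ for which none exists.

Let $\Gamma=4J/\eta$. For large $s\ge1/\eta$, choose $\theta_j$ with $\ell(\theta_j)=sr_j-1$. By Eq. (4) this is possible, $\theta_j\to0$ as $s\to\infty$, and for all large $s$,
$$\ell(\Gamma\theta_j)\ge(1-\eta)sr_j\qquad(j=1,\dots,J). \tag{C2}$$
Let $\Theta=\{\theta_j,\Gamma\theta_j:j\le J\}$. Suppose that $(sC,sr)$ is achievable in a $\Theta$-regular environment $P$. We will build an $\eta$-good code whenever $s$ exceeds a bound $s_0$ that does not depend on $P$. This contradiction, with Step 1, proves the first assertion.

*Step 3: fixing which readouts agree.* By Eq. (C1), there is a code of some length $n$ with $D_j\le2\theta_j$ and link alphabets of size at most $e^{n(sC_i+\eta)}$. Call a position *bad* if some readout $j$ pays more than $\Gamma\theta_j$ there. The expected fraction of bad positions is at most $2J/\Gamma=\eta/2$. Fix the shared randomness so that this remains true. Then, with probability at least $1/2$, at most $\eta n$ positions are bad.

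Label each position either "bad" or, if it is not bad, by the partition $\pi_t$ that groups the readouts reporting the same percept. The number $L$ of labels depends only on $J$. Hence some label sequence with at most $\eta n$ bad positions occurs on a set $G$ of stimulus strings with
$$\mathbb P(G)\ge\tfrac12L^{-n}.$$

Let $S_B$ be the set of positions in this sequence whose partition contains $B$. On $G$, let $Z_B$ be the string of percepts reported by the members of $B$ on $S_B$. Every $j\in B$ can read $Z_B$ from its own output.

For any nonempty family $\mathcal S$ of groups and any strings $z_B$,
$$\mathbb P(Z_B=z_B\ \forall B\in\mathcal S\mid G)\le2(2L)^n\prod_{B\in\mathcal S}e^{-(1-\eta)sr_B|S_B|}. \tag{C3}$$
To see this, suppose the event is nonempty. At each position $t$ that is not bad, it prescribes distinct percepts for the groups $B\in\mathcal S\cap\pi_t$. The percept of $B$ must cost at most $\Gamma\theta_j$, where $j\in B$ is chosen with $r_j=r_B$. Apply (R2) and Eq. (C2) at each such position, multiply over the independent stimuli, and divide by $\mathbb P(G)$.

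*Step 4: extracting messages.* Set
$$K_B=\max\big\{1,\big\lfloor e^{(1-\eta)sr_B|S_B|-\eta sn}\big\rfloor\big\}.$$
Groups with $K_B=1$ need no transmission and are omitted from the calculation below. Let $g_B$ be independent, uniformly random functions from percept strings to $\{1,\dots,K_B\}$. For a message tuple $k=(k_B)$, define
$$V_k=\mathbb P\big(g_B(Z_B)=k_B\ \forall B\mid G\big),$$
a random variable through its dependence on the $g_B$. Its mean is $\prod_BK_B^{-1}$.

Take independent copies $Z,Z'$ of $(Z_B)$ conditioned on $G$. Then
$$\frac{\mathbb EV_k^2}{(\mathbb EV_k)^2}=\sum_{\mathcal S}\mathbb P\big(\{B:Z_B=Z_B'\}=\mathcal S\big)\prod_{B\in\mathcal S}K_B .$$
The empty family contributes at most one. By Eq. (C3), each other family contributes at most $2(2Le^{-\eta s})^n$. Chebyshev's inequality gives
$$\mathbb P(V_k=0)\le2^{2^J+1}(2Le^{-\eta s})^n\le\eta$$
for every $n\ge1$, once $s$ is large in terms of $J$ and $\eta$. Fix functions $g_B$ for which $V_k>0$ for at least a fraction $1-\eta$ of the tuples.

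To send such a tuple, the sensory node chooses a stimulus string in $G$ that hashes to it and runs the original code on that string. Each $j\in B$ computes $g_B(Z_B)=k_B$.

Put $m=sn$, and let $\Lambda$ be the empirical law of $\pi_t$ over the positions that are not bad. The link alphabets have size at most $e^{m(C_i+\eta)}$. Also $r_B|S_B|\ge(1-\eta)n\,\omega_B(\Lambda)$, so the $K_B$ are as large as Step 2 requires. The code is $\eta$-good, which is the desired contradiction.

*Step 5: returning to the original scale.* Fix $s\ge s_0$ and a regular environment $P$. Let $P'$ draw a profile from $P$ with probability $1/s$, and the zero profile otherwise. Given a channel for $P$, answer the zero profile with an independent sample from that channel's output law. This divides both information and distortion by $s$, so
$$D_{P'}(r_j)\le D_P(sr_j)/s.$$

Suppose that $(C,r)$ is achievable in $P'$, and take a code with slack $\epsilon$. By repeating it, we can make its length $n$ arbitrarily large. Use shared randomness to mark each position with probability $1/s$. Place $n'=\lfloor(1-\epsilon)n/s\rfloor$ stimuli from $P$ at the first marked positions, dropping any that do not fit. Fill the other marked positions with fresh samples from $P$, and the unmarked ones with zeros.

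The resulting input has law $P'^n$, and the probability of dropping a stimulus tends to zero. Per original stimulus, this code has link rates at most $s(C_i+\epsilon)/(1-\epsilon)+o(1)$ and distortions at most $(D_P(sr_j)+s\epsilon)/(1-\epsilon)+o(1)$. Hence $(sC,sr)$ is achievable in $P$, contrary to Steps 2–4. ∎

## Appendix D: Parallel pathways and growing sensors

By Theorem 4, it suffices to determine separability.

**Proof of Corollary 5(a).** Suppose the inequalities hold. Choose nonnegative $q_i\le(C_i-r_i)/(r_0-r_i)$ with $q_1+q_2=1$. Use the partition $\{0,1\},\{2\}$ with weight $q_1$, and $\{0,2\},\{1\}$ with weight $q_2$. Population $i$ carries the messages addressed to readout $i$, at total rate $r_i+q_i(r_0-r_i)\le C_i$.

Conversely, take a law $\Lambda$ that witnesses separability. For $i=1,2$, let $q_i$ be the probability that $0$ and $i$ share a group. Let $q_0$ be the probability that $0$ is alone. Then $q_0+q_1+q_2\ge1$.

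In a message code, let $mb_i$ be the entropy of the symbol entering population $i$, given the shared randomness and the messages addressed to readout $i$. Up to terms that vanish with $\epsilon$, Fano's inequality gives
$$C_i\ge r_i+q_i(r_0-r_i)+b_i,\qquad b_1+b_2\ge q_0r_0 .$$
The second inequality holds because the two symbols must convey message $\{0\}$, which is independent of all the others. Thus $C_i\ge r_i$, and
$$\sum_{i=1}^2\frac{C_i-r_i}{r_0-r_i}\ge q_1+q_2+\frac{b_1+b_2}{r_0}\ge1. \qquad ∎$$

**Proof of Corollary 5(b).** In this network, separability holds exactly when some $\Lambda$ satisfies
$$\mathbb E_\Lambda\sum_{B\in\pi:\ \min B\le j}r_B\le R_j\qquad\text{for all }j. \tag{D1}$$
Necessity is Fano's inequality for the first $j$ populations. For sufficiency, write the messages as bit strings in order of $\min B$ and divide the result among the populations in order. The remaining calculation follows Ref. [15].

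For achievability, draw $\xi$ uniformly from $[0,1)$, and group the readouts by the value of $k_j=\lceil\ln r_j-\xi\rceil$. The sum in Eq. (D1) is at most
$$\sum_{k\le k_j}e^{k+\xi}=\frac e{e-1}\,e^{k_j+\xi}.$$
Since $k_j+\xi-\ln r_j$ is uniform on $[0,1)$, this has mean $er_j=R_j$.

For the converse, take $r_j=e^{\delta j}$ and $R_j=cr_j$. Multiply the $j$th inequality in Eq. (D1) by $1/r_j-1/r_{j+1}$, where $1/r_{J+1}$ is read as zero, and add. This gives
$$\mathbb E_\Lambda\sum_{B\in\pi}\frac{r_B}{r_{\min B}}\le c\,[1+(J-1)(1-e^{-\delta})]\le c\,(1+\delta J).$$
Each term on the left is at least $e^{\delta(|B|-1)}\ge e^{1-\delta}\delta|B|$, because $e^z\ge ez$. Separability therefore requires
$$c\ge e^{1-\delta}\frac{\delta J}{1+\delta J}.$$
For any $c<e$, this fails when $\delta$ is small and $J$ is large. ∎
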